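\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\T}{\mathcal{T}}

\title{Regular or Stochastic Dynamics of the Gradient Descent Map for Two-Layer ReLU Networks with Inputs on a Ray}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-singularity of the gradient descent (GD) map is used to show that a randomly initialized network does not converge to an unstable minimum. When the step-size makes every minimum unstable, this leaves open what GD does instead. We answer the question for almost every step-size and almost every initialization, for two-layer ReLU networks of any width trained with the squared loss on inputs that lie on a ray. Unless the network dies, its output either converges to a cycle or equidistributes according to an absolutely continuous law. The cycle or law depends on neither the initialization nor the width. The first case occurs for an open dense set of step-sizes below an explicit threshold, and the second for a set of positive measure. Above the threshold the network dies almost surely. The main difficulty is to exclude a positive measure set of atypical trajectories in the chaotic case. We do so by varying the step-size and the initialization together in the complex domain.
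\end{abstract}

\section{Introduction}

Neural networks are often trained with step-sizes at which gradient descent oscillates \cite{Cohen}. Cr\u{a}ciun and Ghoshdastidar \cite{CG} showed that, for almost every step-size, the GD map $G_\eta(\theta)=\theta-\eta\nabla L(\theta)$ of a network with piecewise analytic activations is non-singular: preimages of null sets are null. Their aim was to carry local stability results over to typical trajectories at large step-sizes. As an application they considered the network $\relu(\theta_2\relu(\theta_1\xi))$, computed its periodic orbits on the diagonal $\theta_1=\theta_2$ numerically, and plotted a trajectory from outside the diagonal that approaches one of them.

This raises the question of whether such a diagram describes what typical trajectories do. Non-singularity concerns finitely many steps, and local stability concerns one periodic orbit at a time. Neither says whether there are other attractors, or whether the time average of the loss has a limit. The expected answer is suggested by Palis' conjecture \cite{Palis}: for a typical parameter, almost every orbit should be distributed according to one of finitely many measures. This is known for analytic families of unimodal interval maps \cite{Lyubich,ALM}. In higher dimensions very little is known about a given family.

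We prove it for the network above and for its analogue of any width $m$. After the normalization of Section~\ref{sec:setting}, the parameters are $\theta=(w,a)\in\R^m\times\R^m$, and
\begin{equation}\label{eq:model}
F(\theta)=\relu\Big(\sum_{j=1}^m a_j\relu(w_j)\Big),\qquad L(\theta)=\tfrac12(1-F(\theta))^2 .
\end{equation}
For $\eta>1$, every smooth global minimum is linearly unstable. We say that a trajectory $\theta_t=G_\eta^t(\theta_0)$ \emph{dies} if $F(\theta_t)=0$ for some $t$, after which it is constant. Otherwise it \emph{survives}. Put $\eta_*=\frac{3\sqrt3}{2}-1\approx1.598$.

\begin{theorem}[\bf Gradient Descent is Regular or Stochastic]\label{thm:main}
There are disjoint sets $\mathcal R,\mathcal S\subset(1,\eta_*)$, with $\mathcal R$ open and dense, $\mathcal S$ of positive measure, and $\mathcal R\cup\mathcal S$ of full measure, such that the following holds for every width $m$.
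\begin{enumerate}
\item[(i)] For every $\eta\in(1,\eta_*)$, the surviving initializations contain a nonempty open set. For almost every surviving initialization,
\[
\theta_t=\bar\theta+\eta^{-1/2}x_t\,(v,v)+o(1),\qquad F(\theta_t)=x_t^2/\eta+o(1),
\]
with a fixed $\bar\theta$, a fixed unit vector $v\in\R^m$, and a bounded sequence $x_t>0$.
\item[(ii)] For every $\eta\in\mathcal R$ there is a cycle to which $x_t$ converges for almost every surviving initialization.
\item[(iii)] For every $\eta\in\mathcal S$ there is an absolutely continuous probability measure $\mu_\eta$ such that $\frac1T\sum_{t<T}\delta_{x_t}\to\mu_\eta$ weakly for almost every surviving initialization.
\item[(iv)] For every $\eta>\eta_*$, almost every trajectory dies.
\end{enumerate}
The cycle in (ii) and the measure in (iii) depend only on $\eta$.
\end{theorem}

Part (iii) is the main contribution. The sequence $x_t$ follows a unimodal map up to errors that tend to zero, but this does not determine its statistics. Since $\mathcal R$ is dense, an arbitrarily small error can create a stable cycle. Errors tending to zero might therefore hold a positive measure set of trajectories near a succession of longer and longer cycles. There is also no a priori rate at which the errors decay, because they stop decaying while the trajectory is near the manifold of minima. We show that, for almost every step-size, these mechanisms affect only a null set of initializations.

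\subsection{Related Works}

The linear version of \eqref{eq:model} is a standard model for large step-sizes \cite{Lewkowycz}. For $\eta<1$, its convergence is studied by Wang et al.\ \cite{Wang} and by Liang and Mont\'ufar \cite{LM}. The latter identify the invariant ellipse that we use in Section~\ref{sec:balance} and prove chaos on the boundary of the convergence region, which is a null set. For $\eta>1$, balancing of the layers is proved under various hypotheses in \cite{CB,Ghosh}, and Moon \cite{Moon} constructs a Lyapunov certificate whose terminal set lies on the balanced line. Part (i) is a variant of these results.

Convergence to a two-cycle is known for step-sizes slightly above the stability threshold \cite{CB,MV}. For larger step-sizes, Chen et al.\ \cite{Chen} establish periodic and Li--Yorke chaotic phases of a one-dimensional cubic map, Hofmann \cite{Hofmann} studies its bifurcations as a model of GD, and Kalra et al.\ \cite{Kalra} observe a route to chaos in the two-layer model. To our knowledge, no earlier result determines the statistics of almost every unbalanced trajectory in the chaotic regime.

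We import the one-dimensional theory, above all from Avila, Lyubich and de Melo \cite{ALM} and Avila and Moreira \cite{AM1,AM2}. Part (iii) is a basin problem, of the kind solved for H\'enon-like attractors by Benedicks and Viana \cite{BV}. A related problem for attracting polynomial skew products was solved by Ji and Shen \cite{JS}. Our map is neither strongly dissipative nor a skew product. We use the classical ideas of following the critical orbit after a close return \cite{BC} and of transversality in the parameter \cite{Tsujii,Levin}. The choice of scale in Lemma~\ref{lem:peak} is the method of P\'olya peaks from function theory.

\subsection{Organization of the Paper}

Section~\ref{sec:setting} gives the model and the one-dimensional results that we use. Section~\ref{sec:balance} proves (i), Section~\ref{sec:regular} proves (ii) and (iv), and Section~\ref{sec:stochastic} proves (iii). Section~\ref{sec:discussion} discusses consequences and limitations. Three auxiliary lemmas are proved in the appendix.

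\section{Setting}\label{sec:setting}

\paragraph{Notation and Conventions.}
Almost everywhere (a.e.) refers to Lebesgue measure. The letter $C$ denotes a large constant that may change from line to line. We write $D(\zeta,\rho)$ for an open complex disc. A holomorphic map is \emph{real} if it takes real points to real points. We set $\relu'(0)=0$.

\paragraph{Network and Data.}
Consider a two-layer network without biases and with a ReLU on each layer, as in \cite{CG}. Suppose that the inputs are positive multiples of one unit vector and that the least squares slope $b$ of the labels is positive. This includes the data of \cite{CG}, and a single example with a positive label in any dimension. Only the components $w_j$ of the hidden weights along the unit vector are trained. By homogeneity, the mean squared error is $\frac\gamma2(b-F)^2$ plus a constant, for some $\gamma>0$. Replacing $\theta$ by $\theta/\sqrt b$ and $\eta$ by $\gamma b\eta$ gives \eqref{eq:model}.

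\paragraph{The Planar Map.}
For $z=(x,y)$ define
\[
\Phi_\eta(z)=\big(x(1+r),\,y(1-r)\big),\qquad r=\eta-x^2+y^2 .
\]
We write $z_t=(x_t,y_t)$ and $r_t$ along an orbit, and $\Phi(\eta,z)=(\eta,\Phi_\eta(z))$. Direct computation gives
\begin{align}
\det D\Phi_\eta&=(1-r)(1+r-2x^2)-2y^2(1+r),\label{eq:det}\\
r\circ\Phi_\eta&=r\,\big(1-2(x^2+y^2)-r(x^2-y^2)\big).\label{eq:res}
\end{align}
Let $Z_\eta=\{z: x_t>|y_t|\text{ for all }t\ge0\}$. On this set, $-1<r_t<\eta$.

\paragraph{The Balanced Map.}
The first component of $\Phi_\eta$ is $f_\eta(x)+xy^2$, where
\[
f(x)=f_\eta(x)=x(1+\eta-x^2).
\]
This map has negative Schwarzian derivative. On $I=[0,\sqrt{1+\eta}]$ it has one critical point $c=\sqrt{(1+\eta)/3}$, and $f(I)\subset I$ exactly when $\eta\le\eta_*$. Put $c_k=f^k(c)$. A \emph{lap} of $f^k$ is a maximal interval of monotonicity in $I$. Let $\mathcal R$ be the set of $\eta\in(1,\eta_*)$ for which $c$ is attracted to a hyperbolic attracting cycle.

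\begin{theorem}[\bf Known One-Dimensional Results]\label{thm:1d}
The set $\mathcal R$ is open and dense in $(1,\eta_*)$, and its complement has positive measure. For a.e.\ $\eta$ in the complement, $f|_I$ has a unique absolutely continuous invariant probability $\mu_\eta$, and there are $C$ and $\lambda>1$ with the following properties.
\begin{enumerate}
\item[(S1)] $|Df^k(c_1)|\ge\lambda^k/C$ and $|c_k-c|\ge e^{-k}/C$ for all $k\ge1$.
\item[(S2)] The orbit of $c$ equidistributes according to $\mu_\eta$.
\item[(S3)] $|(\partial_\eta f_\eta^k)(c)|\ge\lambda^k$ for all large $k$.
\item[(S4)] Laps of $f^k$ have length at most $C\lambda^{-k}$. Also $\Leb(I\cap f^{-k}A)\le C\,\Leb(A)^{1/2}$ for all $k$ and all Borel $A\subset I$.
\item[(S5)] For every Lipschitz $\phi$ and $\delta>0$, the set of $x\in I$ with $|\frac1k\sum_{j<k}\phi(f^jx)-\int\phi\,d\mu_\eta|>\delta$ has Lebesgue measure exponentially small in $k$.
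\end{enumerate}
We call these step-sizes \emph{stochastic}.
\end{theorem}

\noindent\emph{Sources.}
The family is affinely conjugate to $u\mapsto(1+\eta)u(1-u^2)$ on $[0,1]$. It becomes even in the analytic coordinate $(3u-\sqrt{4-3u^2})/2$, and it is non-trivial in the sense of \cite{ALM}. Density of $\mathcal R$, the dichotomy, (S1) and (S2) are from \cite{ALM,AM1,AM2}. Positive measure is Jakobson's theorem, in the form of \cite{Tsujii}.

For (S3), Levin \cite{Levin} proves the following about a polynomial all of whose critical points are summable, here with real orbits. Along every nonzero direction in the space of normalized polynomials, the ratio of the parameter derivative to the dynamical derivative has a nonzero limit for at least one critical orbit. The critical points $\pm c$ of our cubic are summable by (S1), and by symmetry the conclusion holds for both.

The two statements in (S4) are from \cite{NS} and \cite{NvS}. The bound (S5) for $\mu_\eta$ in place of Lebesgue measure is from \cite{KN,MN}. It transfers to Lebesgue measure by (S4) and two standard facts. The density of $\mu_\eta$ is bounded below on its support, a cycle of intervals around $c$ \cite{Keller}, and the time needed to enter that support has an exponential tail \cite[Ch.~III]{MS}.

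\section{Reduction to the Balanced Line}\label{sec:balance}

We first show that every width reduces to the planar map.

\begin{lemma}[\bf Reduction to two variables]\label{lem:reduce}
Let $\eta>1$. The maps $G_\eta$ and $\Phi_\eta$ are non-singular. Along a surviving trajectory, the set $A=\{j:w_j>0\}$ is constant from some time $t_0$ on. From then on,
\[
\tfrac{\sqrt\eta}{2}(w_A+a_A)=x_tv,\qquad \tfrac{\sqrt\eta}{2}(w_A-a_A)=y_tv',\qquad \eta F=x_t^2-y_t^2,
\]
where $v,v'$ are fixed unit vectors and $(x_t,y_t)$ is an orbit in $Z_\eta$. The initializations for which this orbit starts in a given null set form a null set.
\end{lemma}

\begin{proof}
On each activation region, $G_\eta$ is either the identity or a polynomial map whose Jacobian at the origin is $(1-\eta^2)^{|A|}\ne0$. The Jacobian of $\Phi_\eta$ at the origin is $1-\eta^2$. So the critical sets are null and the maps are non-singular, as in \cite{CG}.

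A neuron with $w_j\le0$ never moves again, so $A$ is eventually constant. Write $\tilde w=\sqrt\eta\,w_A$, $\tilde a=\sqrt\eta\,a_A$, $p=\tilde w\cdot\tilde a>0$ and $r=\eta-p$. The update is $(\tilde w,\tilde a)\mapsto(\tilde w+r\tilde a,\tilde a+r\tilde w)$. This gives the displayed formulas with $x_{t_0}>0$, $y_{t_0}\ge0$ and $|x_t|>|y_t|$.

To see that $x_t$ stays positive, suppose $r\le-1$. The old and new $\tilde w$ have positive entries, so their inner product $|\tilde w|^2+rp$ is positive. Thus $|\tilde w|^2>|r|p\ge p$, and
\[
|\tilde w|^2+|\tilde a|^2\ge|\tilde w|^2+p^2/|\tilde w|^2>p(|r|+1/|r|).
\]
The next value of $p$ is $p(1+r^2)+r(|\tilde w|^2+|\tilde a|^2)<0$, contrary to survival.

For the last claim, there are countably many pairs $(t_0,A)$. For each, $(x_{t_0},y_{t_0})$ is the image of $G_\eta^{t_0}(\theta_0)$ under a map that is a submersion a.e.
\end{proof}

For $\eta\in(1,\eta_*)$, fix an interval $I'=[x_-,x_+]$ with rational endpoints such that
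\[
f(c)<x_+<\sqrt{1+\eta},\qquad 0<x_-<\min(c,f(x_+)).
\]
Then $f$ maps $I'$ into its interior.

\begin{proposition}[\bf Balancing]\label{prop:balance}
Let $1<\eta<2$. For a.e.\ $z\in Z_\eta$, the orbit is bounded and $y_t\to0$. If $\eta<\eta_*$, then also $x_t\in I'$ for all large $t$.
\end{proposition}

\begin{proof}
Put $\alpha=(2-\eta)/4$, $\beta=(2+\eta)/4$ and $E=4-\eta^2-4\alpha x^2-4\beta y^2$. Expanding and using $x^2-y^2=\eta-r$ gives $E\circ\Phi_\eta=(1-\eta r+r^2)E$. By the weighted arithmetic-geometric mean inequality,
\begin{equation}\label{eq:amgm}
1-\eta r+r^2=\alpha(1+r)^2+\beta(1-r)^2\ge e^{r^2/C}\,|1+r|^{2\alpha}|1-r|^{2\beta}\qquad(|r|\le2).
\end{equation}
The factor $e^{r^2/C}$ is available because the inequality is strict for $r\ne0$, with a gap of order $r^2$ near zero. So $E$ keeps its sign, and $V=x^{2\alpha}|y|^{2\beta}/|E|$ decreases at least by the factor $e^{-r_t^2/C}$ at step $t$.

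By non-singularity we may assume that $E$ and $r$ never vanish along the orbit. If $r_t\to0$, then \eqref{eq:res} gives $|r_{t+1}/r_t|\ge2\eta-1-o(1)$, which is impossible. Hence $V(z_t)\to0$.

If $E<0$, then $|E|\le4x^2$, so $(|y_t|/x_t)^{2\beta}\le4V(z_t)\to0$. The inequality $E<0$ then gives $x_t^2\ge2+\eta-o(1)$ and $r_t\le-2+o(1)$, contrary to $r_t>-1$. So $0<E<4$. The orbit is therefore bounded, and $y_t^2\le4V(z_t)\to0$.

Finally, let $\eta<\eta_*$. Since $x_{t+1}=f(x_t)+o(1)$, eventually $x_t\le x_+$ and the orbit cannot leave $I'$. While $x_t<x_-$, it grows geometrically.
\end{proof}

We record a form of \eqref{eq:amgm} for later use. With $W=(E/x^{2\alpha})^{1/(2\beta)}$, it reads
\begin{equation}\label{eq:W}
|1-r|\le e^{-r^2/C}\,W(\Phi_\eta z)/W(z).
\end{equation}
Near $I'\times\{0\}$, both $W$ and $1/W$ are bounded. So along an orbit that stays near this set,
\begin{equation}\label{eq:product}
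\prod_{s\le j<t}\big(|1-r_j|+\epsilon_j\big)\le C\exp\Big(\sum_{s\le j<t}\big(C\epsilon_j-r_j^2/C\big)\Big)\qquad\text{for all }\epsilon_j\ge0 .
\end{equation}
With $\epsilon_j=0$, the left side is $|y_t/y_s|$. If the orbit is near the set only eventually, the same bound holds with a constant depending on the orbit.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The expansion follows from Lemma~\ref{lem:reduce} and Proposition~\ref{prop:balance}, with $\bar\theta$ consisting of the inactive neurons. For the open set, start near a point with $w=a$, positive entries, and $\sqrt\eta\,|w|$ in the interior of $I'$. By \eqref{eq:product} and induction, $|y_t|\le C|y_0|$ and $x_t\in I'$ for all $t$. All weights therefore stay positive.
\end{proof}

\section{Regular Step-Sizes and Dying Networks}\label{sec:regular}

By Lemma~\ref{lem:reduce}, the next two propositions prove parts (ii) and (iv).

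\begin{proposition}[\bf The hyperbolic cases]
If $\eta\in\mathcal R$, then a.e.\ orbit in $Z_\eta$ converges to the attracting cycle of $f$ on the line $y=0$. If $\eta_*<\eta<2$, then $Z_\eta$ is null.
\end{proposition}

\begin{proof}
On $y=0$ we have $D\Phi_\eta=\mathrm{diag}(f'(x),1-r)$. For $\eta\in\mathcal R$ the attracting cycle avoids the repelling fixed point $\sqrt\eta$, so by \eqref{eq:W} it is attracting in the plane. In this case let $\Omega$ be the complement in $I$ of its basin under $f$. For $\eta>\eta_*$, let $\Omega$ be the set of points whose $f$-orbit stays in $I$. By Proposition~\ref{prop:balance}, it suffices to show that the orbits converging to $\Omega\times\{0\}$ form a null set.

The compact invariant set $\Omega$ omits $c$. By Singer's theorem, its periodic points are repelling: the immediate basin of any other cycle would lie in $I$ and contain $c$. By Ma\~n\'e's theorem $f$ is uniformly expanding on $\Omega$, and so $\Omega$ is null \cite[Ch.~II and III]{MS}.

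The products $\prod_{j<k}|1-r_j|$ are uniformly bounded on $\Omega\times\{0\}$. Indeed, \eqref{eq:W} bounds the product up to the last time at which $x_j>\sqrt\eta$. The factor at that time is at most $2$, and every factor with $x_j\le\sqrt\eta$ is at most $1$.

For $x\in\Omega$, pull back a small interval of fixed size around $f^kx$ to an interval around $x$. These intervals have bounded distortion and exponentially small length. Choose finitely many, $K_i$, that cover $\Omega$ with overlap at most two, and put $D_i=\inf_{K_i}|Df^k|$. Then $\sum_iD_i^{-1}\le C\sum_i|K_i|\to0$ as $k\to\infty$. Fix $k$ so large that the sum is below $1/4$ and all $D_i$ are large.

Let $Z'$ be the set of orbits that stay in a sufficiently small neighborhood of $\Omega\times\{0\}$. If two points of $Z'$ lie over the same $K_i$ and satisfy $|\Delta y|\le|\Delta x|$, their images under $\Phi_\eta^k$ satisfy
\[
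|\Delta y'|\le C|\Delta x|\le\tfrac12D_i|\Delta x|\le|\Delta x'|.
\]
On a horizontal line, the points of $Z'$ with itinerary $i_1,\dots,i_n$ thus form a set of diameter at most $C\prod_l(2/D_{i_l})$. These bounds sum to at most $C2^{-n}$. So $Z'$ is null, and so are its preimages.
\end{proof}

\begin{proposition}[\bf Large step-sizes]
If $\eta\ge2$, then $Z_\eta$ is null.
\end{proposition}

\begin{proof}
Put $u=(x^2-y^2)/(1+\eta)$, so that $1+r=(1+\eta)(1-u)$ and $0<u<1$ on $Z_\eta$. Primes denote values after one step. If $r<0$, then $u>2/3$. If $r\ge0$, then $u'\ge u(1+r)^2\ge9u(1-u)^2$. Hence each point of $Z_\eta$ lies in one of the two regions
\[
\{0<u<0.157\},\quad\text{where }r>1.5,\qquad\qquad\{-1<r<0.35\},\quad\text{where }u>0.55 .
\]
If moreover $u'<2/3$, then $u<0.09$ or $u>2/3$.

By \eqref{eq:det}, $\det D\Phi_\eta=(1+\eta)(1-r)(1-3u)-4y^2$. In both regions this is negative, with modulus at least $3|1-r||1-3u|$. Preimages of $(x',y')$ correspond to zeros of the function
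\[
r\mapsto r-\eta+\frac{x'^2}{(1+r)^2}-\frac{y'^2}{(1-r)^2},
\]
whose derivative at a zero is $\det D\Phi_\eta/(1-r^2)$. This has a fixed sign in each region, so each region contains at most one preimage.

Let $\chi(u)=1$ for $u<2/3$ and $\chi(u)=1.3$ otherwise. The sum of $\chi(u)/(3|1-3u|)$ over the preimages in $Z_\eta$ is at most $0.457+0.434$ if $u'<2/3$, and at most $0.631+0.513$ otherwise. In both cases it is at most $0.9\chi(u')$.

The measure $\nu=\chi(u)|y|^{-0.9}dx\,dy$ is finite on $Z_\eta$. Since $|1-r|\ge1/2$ and $\Phi_\eta(Z_\eta)\subset Z_\eta$, a change of variables gives $\nu(Z_\eta)\le0.9\cdot2^{0.1}\nu(Z_\eta)$. Thus $\nu(Z_\eta)=0$.
\end{proof}

\section{Stochastic Step-Sizes}\label{sec:stochastic}

By Section~\ref{sec:balance}, part (iii) follows from the next theorem, with $\mathcal S$ the set of step-sizes for which it holds.

\begin{theorem}[\bf Almost Every Balancing Orbit is Typical]\label{thm:basin}
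For a.e.\ stochastic $\eta$ and a.e.\ $z$ with $x_t\in I'$ for all $t$ and $y_t\to0$, the sequence $x_t$ equidistributes according to $\mu_\eta$.
\end{theorem}

The proof takes place in the space of triples $(\eta,x,y)$. We first show that atypical points are rare on curves that are close to the balanced line and not too short. Fast growth of $D\Phi^t$ produces many such curves, so at a density point of the atypical set the growth must be slow. We then show that slow growth is impossible. Close returns to $c$ force growth in the $\eta$-direction, and their absence forces growth in the $x$-direction.

We use three lemmas proved in the appendix. In the first two, $\eta$ is stochastic, and $\lambda>1$ is decreased if necessary.

\begin{lemma}[\bf Expansion]\label{lem:expand}
There is $C$ such that the following holds for all large $h$. If $x_j\in I'$, $|x_j-c|\ge e^{-h}$ and $|x_{j+1}-f(x_j)|\le e^{-Ch}$ for $0\le j<k$, then $\prod_{j<k}|f'(x_j)|\ge e^{-Ch}\lambda^k$.
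\end{lemma}

\begin{lemma}[\bf Return to a fixed scale]\label{lem:scale}
There is $\delta_0>0$ with the following property. For all $x\in I'$ outside a set of measure exponentially small in $M$, there is $s\in[M,2M]$ such that $f^s$ maps an interval around $x$ in $I$ diffeomorphically onto $(f^sx-\delta_0,f^sx+\delta_0)$.
\end{lemma}

\begin{lemma}[\bf Growth on the real axis]\label{lem:peak}
There is an absolute constant $C_0$ such that the following holds for $d\ge C_0$. Let $g$ be real holomorphic on $D(0,1)$, with $|g|\le1$ and $g(0)=0$. Suppose that $|g|\ge e^{-d}$ somewhere in $D(0,d^{-C_0})$. Then for some $\sigma\in[d^{-C_0},d^{-2}]$, at least half of the points $\xi\in[10\sigma,20\sigma]$, by measure, satisfy
\[
|g'(\xi)|\ge|g(\xi)|\ge e^{-d}\qquad\text{and}\qquad|g|\le2|g(\xi)|\ \text{ on }D(\xi,d^{-2C_0}).
\]
\end{lemma}

\subsection{Atypical Points are Rare on Flat Curves}

Fix a Lipschitz function $\phi:\R\to[-1,1]$, a number $\bar\phi\in[-1,1]$ and $\delta>0$. Let $\eta$ be stochastic with $|\int\phi\,d\mu_\eta-\bar\phi|\le\delta$. By \eqref{eq:W} and monotone convergence, $\int\log(|1-\eta+x^2|+\delta_1)\,d\mu_\eta<0$ for some $\delta_1>0$. So (S5) and Lemma~\ref{lem:scale} give $0<\kappa\le\frac12\log\lambda$ and sets $X_M\subset I'$ of measure at most $Ce^{-2\kappa M}$ such that every $x\in I'\setminus X_M$ has a time $s\in[M,2M]$ as in that lemma, with
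\begin{equation}\label{eq:block}
\max_{k\le s}\Big|\sum_{j<k}\big(\phi(f^jx)-\bar\phi\big)\Big|\le3\delta M,\qquad
\prod_{j<s}\big(|1-\eta+(f^jx)^2|+\delta_1\big)\le e^{-\kappa M}.
\end{equation}
Let $\mathcal E$ be a measurable set of such step-sizes on which $I'$ and all these constants, including those of (S4), are the same. Define the forward invariant set
\[
B=\Big\{(\eta,z):\ \eta\in\mathcal E,\ \ x_t\in I'\ \text{for all }t,\ \ y_t\to0,\ \
\limsup_{T\to\infty}\Big|\frac1T\sum_{t<T}\phi(x_t)-\bar\phi\Big|>12\delta\Big\}.
\]
The constants can be taken rational, and $\phi$ from a countable dense family. Countably many sets $B$ then cover all pairs $(\eta,z)$ for which the conclusion of Theorem~\ref{thm:basin} fails. By Fubini's theorem, it suffices to prove that $B$ is null in $\R^3$.

Let $\Lambda\ge\max(2,\lambda)$ be a Lipschitz constant of $\Phi$ on a sufficiently large complex polydisc.

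\begin{definition}[\bf Flat curves]
A real holomorphic map $\Gamma=(\eta,x,y):D(0,1)\to\C^3$ is \emph{$M$-flat} if $x$ is injective, $|x'(0)|\ge e^{-\kappa M}$, and both $|\eta-\eta(0)|$ and $|y|$ are at most $\Lambda^{-3M}$ on the disc.
\end{definition}

\begin{proposition}[\bf Flat curves mostly avoid $B$]\label{prop:flat}
The measure of $\{\zeta\in(-\frac14,\frac14):\Gamma(\zeta)\in B\}$ tends to zero as $M\to\infty$, uniformly over $M$-flat curves $\Gamma$.
\end{proposition}

\begin{proof}
We may assume that some $\eta_1\in\mathcal E$ occurs on the curve, and we take $f=f_{\eta_1}$. By Koebe's theorem, the $\zeta\in(-\frac14,\frac14)$ with $x(\zeta)\in X_M$ have measure at most $Ce^{-\kappa M}$. Take any other $\zeta_0$ in this interval with $\Gamma(\zeta_0)\in B$. Put $\hat x=x(\zeta_0)$ and let $s$ be its time.

All critical values of $f^s$ are real. The inverse branch through $\hat x$ therefore extends to a univalent map $\varphi$ on $D(f^s\hat x,\delta_0)$. By (S4) and Koebe's theorem, $f^j\circ\varphi$ maps $D(f^s\hat x,\frac34\delta_0)$ to a set of diameter at most $C\lambda^{j-s}$. Hence
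\[
\psi(\omega)=x^{-1}\circ\varphi\big(f^s\hat x+\tfrac12\delta_0\omega\big)
\]
is defined and univalent on $D(0,\frac32)$, with image of diameter at most $Ce^{-\kappa M}$.

For $j\le s$, the points $\Phi^j(\Gamma(\psi(\omega)))$ and $\Phi^j(\eta_1,x(\psi(\omega)),0)$ differ by at most $C\Lambda^{-M}$. So the distances from the first of these to $(\eta_1,f^j\hat x,0)$ have a bounded sum over $j\le s$. This has two consequences for large $M$.

First, for real $\omega$, the partial sums of $\phi-\bar\phi$ during these $s$ steps are at most $4\delta M$ in modulus, by \eqref{eq:block}.

Second, consider $\Gamma_1=\Phi^s\circ\Gamma\circ\psi$. Its $x$-component is within $C\Lambda^{-M}$ of $f^s\hat x+\frac12\delta_0\omega$. Its $y$-component is at most $Ce^{-\kappa M}\Lambda^{-3M}$ by \eqref{eq:block}, and the variation of its $\eta$-component obeys the same bound by Cauchy's estimate. So $\Gamma_1$ is $\lfloor(1+\kappa')M\rfloor$-flat, where $\kappa'=\kappa/(6\log\Lambda)<1$.

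Put $M_0=M$ and $M_{i+1}=\lfloor(1+\kappa')M_i\rfloor$. Say that a point \emph{passes $k$ blocks} if its orbit begins with $k$ consecutive blocks of lengths in $[M_i,2M_i]$, within which the partial sums are at most $4\delta M_i$ in modulus. Let $b_k(M)$ be the supremum, over $M$-flat curves, of the measure of those $\zeta\in(-\frac14,\frac14)$ for which $\Gamma(\zeta)\in B$ does not pass $k$ blocks.

Every compact set of points $\zeta_0$ as above is covered by intervals $\psi((-\frac14,\frac14))$ with overlap at most two. Each $\psi$ has bounded distortion. Thus $b_0=0$ and
\[
b_{k+1}(M)\le Ce^{-\kappa M}+Cb_k(M_1).
\]
It follows that $\sup_kb_k(M)\le\sum_iC^{i+1}e^{-\kappa M_i}$, which tends to zero. A point that passes $k$ blocks for every $k$ has $|\sum_{t<T}(\phi(x_t)-\bar\phi)|\le12\delta T$ for large $T$, so it is not in $B$.
\end{proof}

\subsection{Close Returns and the Speed of Balancing}

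From now on, $p=(\eta_0,z)\in B$, $p_t=\Phi^t(p)$ and $f=f_{\eta_0}$. Constants may depend on $p$. By non-singularity we assume that $y$, $r$ and $\det D\Phi$ never vanish along the orbit.

We measure progress by the size of $y_t$. For $N$ a large power of two, put
\[
t_N=\min\{t\ge N:|y_t|\le e^{-N}\}.
\]
The \emph{$N$-th epoch} is the time interval $[t_N,t_{2N}+N]$. By \eqref{eq:product}, $|y_t|\le Ce^{-N}$ throughout it. A time in this epoch is \emph{deep} if $|x_t-c|<\exp(-N^{0.9})$.

\begin{proposition}[\bf Bounds on an epoch]\label{prop:epoch}
For a.e.\ $p\in B$, the $N$-th epoch contains at most $CN^{0.1}$ deep times, and $t_{2N}\le\exp(CN^{0.1})$.
\end{proposition}

\begin{proof}
Let $t$ be deep and put $k=\lfloor N^{0.9}/C\rfloor$. For $j\le k$ we have $|x_{t+j}-c_j|\le\exp(-N^{0.9}/2)$. By (S1), none of the times $t+1,\dots,t+k$ is deep. By (S2), $\sum_{j<k}r_{t+j}^2\ge k/C$. By \eqref{eq:product}, the time $t_{2N}$ is therefore reached after at most $CN/k$ deep times. The last $N$ steps contain at most $N/k+1$ more. This proves the first claim.

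For the second, choose a neighborhood $U$ of $(\sqrt{\eta_0},0)$ on which $\Phi_{\eta_0}$ is injective and $|r\circ\Phi_{\eta_0}|\ge\eta_0|r|$. This is possible by \eqref{eq:det} and \eqref{eq:res}. Let $n_t$ count the times $s<t$ with $z_s\notin U$, and put $J_t=|\det D\Phi_{\eta_0}^t(z)|$. The polynomial $P=r\det D\Phi_{\eta_0}$ is nonzero, so $|P|^{-\epsilon}$ is locally integrable for some $\epsilon>0$.

By B\'ezout's theorem, a.e.\ point has at most nine preimages under $\Phi_{\eta_0}$. Specifying the times spent outside $U$ shows that $\Phi_{\eta_0}^t$ has multiplicity at most $(9t+9)^n$ on $\{n_t=n\}$. So
\[
\int_{\{n_t=n,\ |z_t|\le3\}}|P(z_t)|^{-\epsilon}J_t\,dz\le C(9t+9)^n .
\]
Divide by $(18t+18)^{n+2}$ and sum over $t$ and $n$. The sum is finite, so for a.e.\ $z$ under consideration and all $t$,
\begin{equation}\label{eq:depth}
\log\frac1{|P(z_t)|}\le C\Big(\log^+\frac1{J_t}+(n_t+1)\log(t+2)\Big).
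\end{equation}

Put $T=t_{2N}$. We may assume $T>2N$. Then $|y_{T-1}|>e^{-2N}$, so \eqref{eq:product} gives $|y_t|\ge e^{-2N}/C$ and $n_t\le CN$ for all $t<T$. Call $t<T$ \emph{special} in any of these cases:
\begin{itemize}
\item it precedes the first epoch, or equals some $t_{N'}$;
\item it is deep in the epoch $N'$ with $t_{N'}\le t<t_{2N'}$;
\item $|1-r_t|\le|y_t|$.
\end{itemize}
In the last case $|y_{t+1}|\le y_t^2$, which can happen only $O(\log N)$ times. So there are at most $CN^{0.1}$ special times.

At any other time, \eqref{eq:det} gives $\det D\Phi_{\eta_0}(z_t)=(y_{t+1}/y_t)\big(f'(x_t)+O(|y_t|)\big)$. Over a run of consecutive non-special times, the product of these determinants has modulus at least $e^{-CN}$. Indeed, the ratios of the $y_t$ telescope, and Lemma~\ref{lem:expand} bounds the rest, its factor $\lambda$ per step absorbing the relative errors. At a special time, the determinant is bounded below by \eqref{eq:depth}.

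So each run and each special time multiplies $\log^+(1/J_t)+N\log T$ by at most $C$. Using \eqref{eq:depth} once more,
\[
\log(1/|r_t|)\le\exp(CN^{0.1})\log T\qquad(t<T).
\]
Since $|r|$ grows geometrically in $U$, a bound of the same form holds for the duration of every stay in $U$ that begins before $T$. Only $CN$ steps before $T$ are outside $U$. Hence $T\le\exp(CN^{0.1})\log T$, which proves the claim.
\end{proof}

\subsection{Derivatives at a Density Point}

\begin{proposition}[\bf Slow growth]\label{prop:slow}
For a.e.\ $p\in B$, we have $\|D\Phi^t(p)\|\le\exp(CN^{0.95})$ throughout the $N$-th epoch.
\end{proposition}

\begin{proof}
Almost every $p\in B$ satisfies Proposition~\ref{prop:epoch} and is a density point of $B$ along each of the three coordinate lines through it. Fix such a $p$ and a coordinate vector $\mathbf v$. For the $N$-th epoch put
\[
h=N^{0.9},\qquad Q=\exp(N^{0.92}),\qquad R=\exp(-N^{0.95}),\qquad R_s=R\prod_{t_N\le j<s}(|1-r_j|+Q^{-1}).
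\]
The epoch is shorter than $Q^{1/2}$, so $R_s\le CR$ by \eqref{eq:product}. Define complex boxes
\[
\T_s=\{|\eta-\eta_0|<R,\ \ |x-x_s|\le Q^{-2},\ \ |y|<R_s\}\ni p_s .
\]
The image of a point of $\T_s$ satisfies the conditions of $\T_{s+1}$ on $\eta$ and $y$. Its $x$-coordinate is $f(x)+O(R)$.

Divide the epoch into at most $CN^{0.1}$ consecutive \emph{stretches} $[a,b]$, each ending at a deep time or at the end of the epoch, and with no deep time in $[a,b)$.

\emph{Step 1: a coordinate that evolves almost linearly along a stretch.}
We construct real holomorphic functions $H_s(\eta,y)$ for $a\le s\le b$, with $|H_s-x_s|\le RQ$, such that $u_s=x-H_s(\eta,y)$ vanishes at $p_s$ and
\begin{equation}\label{eq:linear}
u_{s+1}\circ\Phi=f'(x_s)\big(1+O(Q^{-1})\big)\,u_s\qquad\text{on }\T_s .
\end{equation}
Start with $H_b=x_b$ and proceed backwards. On $\T_s$,
\[
u_{s+1}\circ\Phi=f'(x_s)(x-x_s)+O(|x-x_s|^2+R)-(H_{s+1}\circ\Phi-x_{s+1}).
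\]
Since $|f'(x_s)|\ge e^{-h}/C$, on the circle $|x-x_s|=Q^{-2}$ this equals $f'(x_s)(x-x_s)(1+O(Q^{-1}))$. By Rouch\'e's theorem, for each $(\eta,y)$ it has a unique zero $x=H_s(\eta,y)$, which is simple. So $H_s$ is real holomorphic and $u_s(p_s)=0$.

The numbers $\epsilon_s=\sup|H_s-x_s|$ satisfy
\[
(1-Q^{-1})|f'(x_s)|\,\epsilon_s\le\epsilon_{s+1}+CR,\qquad\epsilon_b=0 .
\]
Lemma~\ref{lem:expand} gives $\epsilon_s\le e^{Ch}R\le RQ$. Now \eqref{eq:linear} holds on the circle, and hence inside it by the maximum principle applied to the quotient $(u_{s+1}\circ\Phi)/u_s$.

Put $A_s=\prod_{a\le j<s}f'(x_j)$. An orbit that lies in $\T_a,\dots,\T_{s-1}$ satisfies
\begin{equation}\label{eq:linear2}
u_s=A_su_a\big(1+O(Q^{-1/2})\big).
\end{equation}
It also lies in $\T_s$ if $|u_s|\le Q^{-2}/2$.

\emph{Step 2: crossing a stretch.}
Suppose that $\rho\le R$ and that $\Phi^a(p+\rho\zeta\mathbf v)\in\T_a$ for all $|\zeta|<1$. We claim that, after $\rho$ is multiplied by $\exp(-CN^{0.1})$, these orbits stay in the boxes until time $b+1$. Put
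\[
g(\zeta)=u_a\big(\Phi^a(p+\rho\zeta\mathbf v)\big),\qquad d=\log\Big(Q^3\max_{a\le s\le b}|A_s|\Big).
\]
By Proposition~\ref{prop:epoch}, $d\le\exp(CN^{0.1})$. If $|g|<e^{-d}$ on $D(0,d^{-C_0})$, then \eqref{eq:linear2} keeps the corresponding orbits within $3Q^{-3}$ of $x_s$ until time $b$. One more step keeps them in $\T_{b+1}$, and the claim holds.

Otherwise Lemma~\ref{lem:peak} applies, and we derive a contradiction. Take a point $\xi$ given by the lemma. Let $s\in[a,b]$ be the first time with $|A_sg(\xi)|\ge Q^{-3}$. By \eqref{eq:linear2}, the orbits with $\zeta\in D(\xi,d^{-2C_0})$ stay in the boxes until time $s$. Their $x$-coordinate at that time is
\[
x_s+A_sg(\zeta)+O\big(|A_sg(\xi)|\,Q^{-1/2}\big).
\]
Since $d^{2C_0}=o(Q^{1/2})$, Cauchy's estimate shows that its derivative at $\xi$ has modulus at least $Q^{-3}/2$. Its second derivative on $D(\xi,Q^{-6})$ is $O(Q^2)$, so it is injective on that disc. Consequently
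\[
\omega\mapsto\Phi^s\big(p+\rho(\xi+Q^{-6}\omega)\mathbf v\big)
\]
is an $M$-flat curve with $M=\lfloor N^{0.94}\rfloor$.

By Proposition~\ref{prop:flat} and forward invariance of $B$, the set $\{\zeta\in\R:p+\rho\zeta\mathbf v\in B\}$ fills at most half of the interval of radius $Q^{-6}/4$ around $\xi$. The centers $\xi$ have total measure at least $5\sigma$, and $Q^{-6}<\sigma$. A maximal disjoint family of these intervals shows that the set misses measure at least $\sigma/2$ in $[-21\sigma,21\sigma]$. For large $N$ this contradicts the density property of $p$, because $\rho\le R$.

\emph{Step 3: crossing an epoch.}
Suppose that $\|\Phi^t(p+\zeta\mathbf v)-p_t\|\le1$ throughout the previous epoch for $|\zeta|<\rho_{N/2}$. For the first epoch considered, some positive radius has this property. The time $t_N$ belongs to the previous epoch. By the Schwarz lemma, $\Phi^{t_N}(p+\zeta\mathbf v)\in\T_{t_N}$ for $|\zeta|<R\rho_{N/2}/2$.

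Applying Step 2 to each stretch gives the same property for the $N$-th epoch with
\[
\rho_N\ge\rho_{N/2}\exp(-N^{0.95}-CN^{0.2}).
\]
Thus $\rho_N\ge\exp(-CN^{0.95})$, and Cauchy's estimate finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basin}]
Suppose that $B$ has positive measure, and take $p$ as in Propositions~\ref{prop:epoch} and~\ref{prop:slow}. For large $t$, let $N(t)$ be the power of two with $t_N\le t<t_{2N}$. Then $N(t)\le t$.

\emph{Case 1: $|x_t-c|\le\exp(-N(t)^{0.97})$ for infinitely many $t$.}
Take such a $t$, and put $N=N(t)$ and $k=\lfloor N^{0.96}\rfloor$. The vector $D\Phi^t(p)(1,0,0)$ has first component $1$ and norm at most $\exp(CN^{0.95})$. At $(\eta_0,c,0)$, the gradient of the $x$-component of $\Phi^k$ is $((\partial_\eta f^k)(c),0,0)$. At $p_t$ this gradient differs by at most $C^k\exp(-N^{0.97})$. By (S3),
\[
\|D\Phi^{t+k}(p)\|\ge\lambda^k-o(1).
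\]
The time $t+k$ is in the $N$-th epoch, so this contradicts Proposition~\ref{prop:slow}.

\emph{Case 2: $|x_t-c|>\exp(-N(t)^{0.97})$ for all large $t$.}
Start at a late time $t'$ with the tangent vector $(0,1,0)$. Its images $(0,\dot x_t,\dot y_t)$ satisfy
\[
\dot x_{t+1}=(f'(x_t)+y_t^2)\dot x_t+2x_ty_t\dot y_t,\qquad
\dot y_{t+1}=2x_ty_t\dot x_t+(1-r_t-2y_t^2)\dot y_t .
\]
Proposition~\ref{prop:epoch} gives $\sum_te^{-N(t)/2}<\infty$. In particular $\sum_ty_t^2<\infty$, and \eqref{eq:product} gives $|\dot y_t|\le C\sum_{t'\le s<t}|\dot x_s|$.

We show by induction that $\dot x_{t+1}=f'(x_t)\dot x_t(1+\epsilon_t)$ with $|\epsilon_t|\le e^{-N(t)/2}$. Assume this at all times before $t$. Applying Lemma~\ref{lem:expand} on each interval $[t_N,t_{2N})$, with $h=N^{0.97}$, gives
\begin{equation}\label{eq:growth}
|\dot x_t|\ge\lambda^{t-s}\exp(-CN(t)^{0.97})\,|\dot x_s|\qquad(t'\le s\le t).
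\end{equation}
Hence $|\dot y_t|\le\exp(CN(t)^{0.97})|\dot x_t|$, and $|\epsilon_t|\le\exp(CN(t)^{0.97}-N(t))$. The constants do not depend on $t'$, so the induction closes when $t'$ is large.

By \eqref{eq:growth}, $|\dot x_t|$ grows exponentially in $t$. Since $D\Phi^{t'}(p)$ is invertible, so does $\|D\Phi^t(p)\|$. This again contradicts Proposition~\ref{prop:slow}. Hence $B$ is null.
\end{proof}

\section{Discussion}\label{sec:discussion}

For almost every step-size, Theorem~\ref{thm:main} shows that the dynamics on the diagonal studied in \cite{CG} account for almost every surviving trajectory. It also shows that periodic orbits alone do not give a full description, since $\mathcal S$ has positive measure.

\paragraph{Application: time averages.}
For $\eta\in\mathcal R$, let $\mu_\eta$ be the uniform measure on the attracting cycle.

\begin{cor}
Let $\eta\in\mathcal R\cup\mathcal S$. For every width and a.e.\ surviving initialization, $w_j-a_j\to0$ exponentially fast for each neuron that remains active, and
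\[
\frac1T\sum_{t<T}L(\theta_t)\to\frac12\int\Big(1-\frac{x^2}\eta\Big)^2d\mu_\eta>0,\qquad
\frac1T\sum_{t<T}F(\theta_t)\to\int\frac{x^2}\eta\,d\mu_\eta<1 .
\]
\end{cor}

\begin{proof}
The limits follow from Theorem~\ref{thm:main}. The function $r=\eta-x^2$ is not $\mu_\eta$-a.e.\ constant, so $\int r^2d\mu_\eta>0$, and \eqref{eq:product} gives the exponential decay. Invariance gives $\int\log(1+r)\,d\mu_\eta=\int\log(f(x)/x)\,d\mu_\eta=0$. By Jensen's inequality, $\int r\,d\mu_\eta>0$.
\end{proof}

So the average loss is reproducible across surviving runs, even when the dynamics are chaotic. Averaging the predictions along the trajectory underestimates the target.

\paragraph{Exceptional step-sizes.}
Here $G_\eta$ is non-singular for every $\eta>1$, yet the dichotomy does not hold for every step-size. At an infinitely renormalizable parameter, $f_\eta$ has neither an attracting cycle nor an absolutely continuous invariant probability \cite{MS}. The restriction to almost all step-sizes thus has a different cause from the one in \cite{CG}.

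\paragraph{Other data and architectures.}
The theorem covers full-batch GD with the squared loss and inputs on a ray. Its global part uses the algebraic identity behind \eqref{eq:amgm}. Section~\ref{sec:stochastic} depends mainly on an invariant line with unimodal dynamics and on the transverse bound \eqref{eq:product}. We expect it to extend to other networks with an attracting balanced line, but we have not proved this. For general data several directions can be unstable at once, and the question remains open.

\appendix

\section{Proofs of the Auxiliary Lemmas}

The first two lemmas are versions of standard estimates for Collet--Eckmann maps. We derive them from Theorem~\ref{thm:1d}.

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
First let $x_j=f^jx$. The point $x$ divides its lap of $f^k$ into two parts. We claim that each part $[q,x]$ has an $f^k$-image of length at least $e^{-Ch}$.

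If $q\in\partial I$, then $f^kq=0$ while $f^kx\in I'$. Otherwise $f^jq=c$ for some $j<k$, and $f^{k-j}$ is monotone on $[c,f^jx]$. By (S4), $k-j\le Ch$. The map $f^{k-j-1}$ has derivative of modulus at least $1/C$ at $c_1$ by (S1), and second derivative at most $e^{Ch}$. By Taylor's formula, $f^{k-j}$ maps a subinterval of length $e^{-C'h}$ adjacent to $c$ to one of length at least $e^{-2C'h}/C$, for $C'$ large. This proves the claim.

By (S4), each part contains a point where $|Df^k|\ge e^{-Ch}\lambda^k$. The minimum principle for negative Schwarzian derivative gives the same bound at $x$.

In general, cut the sequence into blocks of length $l=\lceil C''h\rceil$ and a remainder, where $e^{-Ch}\lambda^l\ge2\lambda^{l/2}$. If the constant in the hypothesis is large, each block stays within $e^{-3h}$ of the exact orbit of its first point. The two products of derivatives then agree within a factor of two. Multiplying over the blocks proves the lemma with $\sqrt\lambda$ in place of $\lambda$.
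\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $\delta_0<x_-$ and discard the countably many preimages of $c$. Suppose that the conclusion fails for $x$ at every $s\in[M,2M]$.

For each such $s$, one of the two parts of the lap of $f^s$ at $x$ has an image shorter than $\delta_0$. So there is $j=j(s)<s$ such that $f^{s-j}$ maps $[c,f^jx]$ monotonically onto an interval shorter than $\delta_0$. Then $|f^jx-c|\le\delta'$, where $\delta'\to0$ as $\delta_0\to0$. This follows from (S4) when $s-j$ is large, and from compactness otherwise. Moreover, for $j<i<s$ the points $f^ix$ and $c_{i-j}$ are on the same side of $c$.

Put $s_0=2M$ and $s_{l+1}=j(s_l)$, stopping at the first time below $M$. The times $s_1,s_2,\dots$, together with the sides of $c$ visited at those in $[M,2M)$, determine the itinerary of $x$ on $[M,2M)$. Since $c$ is not periodic, the minimal gap between these times tends to infinity as $\delta'\to0$. For small $\delta_0$ there are therefore at most $C\lambda^{M/2}$ possible itineraries.

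So $f^Mx$ lies in a union of laps of $f^M$ of total length at most $C\lambda^{-M/2}$. By (S4), the set of such $x$ has measure at most $C\lambda^{-M/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
Choose $|\zeta_*|<d^{-C_0}$ with $|g(\zeta_*)|\ge e^{-d}$. Let $\zeta_k$ be the zeros of $g$ in $|\zeta|\le1/4$, with multiplicity. By Jensen's formula there are at most $Cd$ of them. On $D(0,\frac14)$ write $g=e^q\prod_k(\zeta-\zeta_k)$. The maximum principle gives $\operatorname{Re}q\le Cd$, while $\operatorname{Re}q(\zeta_*)\ge-d$. By the Borel--Carath\'eodory inequality, $|q'|\le Cd$ on $D(0,\frac18)$.

Let $n(\sigma)\ge1$ count the $\zeta_k$ with $|\zeta_k|\le\sigma$. Fix a small absolute constant $\tau>0$, and choose $\sigma\ge d^{-C_0}$ to maximize $n(\sigma)\sigma^{-\tau}$. Then $(\sigma d^{C_0})^\tau\le Cd$, so $\sigma\le d^{-2}$ if $C_0$ is large. With $n=n(\sigma)$, we have $n(u\sigma)\le u^\tau n$ for $u\ge1$.

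Call a zero \emph{intermediate} if $\sigma<|\zeta_k|\le40\sigma$. There are at most $C\tau n$ of these. Also $\sum_{|\zeta_k|>40\sigma}|\zeta_k|^{-1}\le C\tau n/\sigma$. For $\xi\in[10\sigma,20\sigma]$ it follows that
\begin{align*}
\log\Big|\frac{g(\xi)}{g(\zeta_*)}\Big|&\ge n\log\frac92-C\tau n-Cd\sigma-\sum_{\text{intermediate}}\log^+\frac{41\sigma}{|\xi-\zeta_k|},\\
\frac{g'(\xi)}{g(\xi)}&\ge\frac n{21\sigma}-\frac{C\tau n}\sigma-Cd-\Big|\sum_{\text{intermediate}}\operatorname{Re}\frac1{\xi-\zeta_k}\Big| .
\end{align*}
The first sum has mean at most $C\tau n$ over $\xi$. The second is $\pi$ times the Hilbert transform of a sum of Poisson kernels and point masses of total mass at most $C\tau n$. By Markov's inequality and the weak type $(1,1)$ inequality, the sums are at most $n/2$ and $n/(100\sigma)$ outside a set of measure $C\tau\sigma$. For $\tau$ small and $C_0$ large, the remaining points satisfy $|g'(\xi)|\ge|g(\xi)|\ge e^{-d}$.

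Finally, remove the points within $\sigma/d^2$ of a zero. They have measure at most $C\sigma/d$. For any other $\xi$, we have $|g'/g|\le Cd^3/\sigma$ on $D(\xi,\sigma/(2d^2))$. This gives $|g|\le2|g(\xi)|$ on $D(\xi,d^{-2C_0})$.
\end{proof}

\end{document}
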